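\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\loss}{{\bigtriangleup}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Learning Rates\\ for Conditional Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Conditional meta-learning chooses the parameters of a learning algorithm separately for each task. Wang, Demiris and Ciliberto make this choice by minimizing a kernel-weighted sum of losses over $N$ past tasks, and derive an excess risk bound of order $\log(1/\delta)N^{-1/4}$ from the theory of structured prediction. We give a short proof of this rate whose only imported result is the Sobolev inequality. Testing the linear system for the weights against the estimation error gives one identity that controls bias and noise together. The resulting bound holds for every $N$, with the smaller factor $\log^{3/4}(4/\delta)$. The original statement needs some corrections, and we show by counterexamples that it fails without them.
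\end{abstract}

\section{Introduction}

Meta-learning uses a collection of past tasks to tune the algorithm that will be run on the next one. When tasks are heterogeneous, it is natural to let the tuning depend on the data of the new task. Wang, Demiris and Ciliberto \cite{wdc} treat this as a structured prediction problem and call the resulting method TASML. Their main theorem \cite[Thm.~1 and Appendix~A.3]{wdc} bounds its excess risk by $c\log(1/\delta)N^{-1/4}$ with probability at least $1-\delta$.

Their proof combines three earlier results: a factorization of smooth losses \cite{luise}, a comparison inequality \cite{localized}, and the analysis of vector-valued ridge regression in \cite{general}. Most of the work lies in the last one. It decomposes the error around a regularized population solution, compares empirical and population resolvents under the condition $\lambda\ge\frac{9\kappa^2}{N}\log\frac N\delta$, and applies Bernstein inequalities involving the effective dimension. Lighter analyses exist, but they do not give the stated bound. The bound of \cite{consistent} has a squared logarithm, and that of \cite{localized}, based on a three-term operator decomposition, is in expectation. The exchangeability argument of \cite{mourtada} is also in expectation, while \cite{park} uses only Chebyshev's inequality for concentration and obtains a slower rate.

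In this paper we work directly with the $N\times N$ linear system that defines the weights. Its inner product with the error bounds both the kernel norm and the empirical norm of that error. The first bound is what is needed to transfer the second to the population, by Cauchy--Schwarz. There is no regularized population solution, error decomposition, spectral calculus, effective dimension or restriction on $N$. No factorization theorem is needed either, since the loss function can itself serve as the regression label.

The individual ingredients have precedents. Testing against the error is the ``basic inequality'' of penalized least squares \cite{geer}, and centering at the true regression function is classical (see \cite[Lemma~1]{mourtada}). Hilbert-space concentration of the noise and covariance averages is standard in kernel regression \cite{smale,caponnetto}. Our transfer step is a quadratic-form version of a resolvent estimate in the appendix of \cite{localized}, the closest earlier argument we know. The reduction from decisions to regression is the plug-in argument behind the comparison inequality of \cite{consistent}.

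The contributions are: $i)$ a short, self-contained proof of the rate, with an explicit constant and a better dependence on $\delta$, $ii)$ a guarantee for both the estimator analyzed in \cite{wdc} and the slightly different one displayed there, and $iii)$ counterexamples showing where the printed statement has to be corrected.

\section{Background and Notation}

\paragraph{Conditional meta-learning.}
Let $\D$ be a space of datasets and $\Theta$ a space of meta-parameters. A task provides a training set and a validation set, written $(x,y)=(D^{tr},D^{val})$, with joint law $\pi$ on $\D\times\D$. An inner algorithm $\mathrm{Alg}(\theta,\cdot)$ is trained on $x$ and scored on $y$ by a task loss $\mathcal L$. The loss of a meta-parameter and the risk of a measurable rule $\tau:\D\to\Theta$ are
\[
\loss(\theta,y|x)=\mathcal L\big(\mathrm{Alg}(\theta,x),y\big),
\qquad
\E(\tau)=\EE\,\loss(\tau(x),y|x).
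\]
We observe $N$ independent samples $(x_i,y_i)_{i=1}^N$ from $\pi$. The symbol $\EE_x$ denotes expectation over a new $x$, with the sample held fixed.

\paragraph{Structured prediction estimators.}
Let $k$ be a reproducing kernel on $\D$, with reproducing kernel Hilbert space (RKHS) $\F$, and put $k_x=k(x,\cdot)$. As usual, kernels are measurable, Hilbert spaces are separable, and $\kappa^2=\sup_xk(x,x)$ is finite. For $\lambda>0$, the task weights are
\begin{equation}\label{eq:weights}
\alpha(x)=(\K+N\lambda I)^{-1}v(x),\qquad \K_{ij}=k(x_i,x_j),\quad v(x)_i=k(x_i,x).
\end{equation}
They give two estimators, depending on the dataset on which the inner algorithm is trained:
\begin{align}
\tau_N(x)&\in\argmin_{\theta\in\Theta}\ \sum_{i=1}^N\alpha_i(x)\,\loss(\theta,y_i|x),\label{eq:target}\\
\tilde\tau_N(x)&\in\argmin_{\theta\in\Theta}\ \sum_{i=1}^N\alpha_i(x)\,\loss(\theta,y_i|x_i).\label{eq:past}
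\end{align}
Any measurable choice of minimizers is allowed. The proof in \cite{wdc} analyzes \eqref{eq:target}, which is called $\tau_{g_N}$ there, whereas the displayed TASML objective is \eqref{eq:past}. We treat both.

\paragraph{Function spaces.}
For a Hilbert space $\hh$, we identify $\hh\otimes\F$ with the Hilbert--Schmidt operators from $\F$ to $\hh$. Norms and inner products of operators are always Hilbert--Schmidt. Each $g\in\hh\otimes\F$ defines a function $g(x)=gk_x$, and
\begin{equation}\label{eq:reproducing}
\scal{g}{a\otimes k_x}=\scal{g(x)}{a},\qquad \nor{a\otimes k_x}\le\kappa\nor{a}\qquad\text{for all }a\in\hh.
\end{equation}
A compact set $\mathcal K\subset\R^d$ satisfies the \emph{cone condition} if each of its points is the vertex of a congruent copy, contained in $\mathcal K$, of one fixed finite cone. This property is preserved by products. For such a set and an integer $r>d/2$, the Sobolev inequality \cite[Thm.~4.12]{adams} gives a constant $c_0=c_0(\mathcal K,r)$ such that every smooth $f$ satisfies
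\begin{equation}\label{eq:sobolev}
\sup_{\mathcal K}|f|\le c_0\nor{f}_{W^{r,2}},\qquad\text{where}\quad \nor{f}_{W^{r,2}}^2=\sum_{|\beta|\le r}\nor{\partial^\beta f}_{L^2}^2 .
\end{equation}
We write $W^{r,2}(\mathcal K)$ for the closure of the smooth functions in this norm. By \eqref{eq:sobolev}, it is an RKHS with a bounded kernel.

\section{Learning Rates for Conditional Meta-Learning}

We use the two assumptions of \cite{wdc}. As there, $\Theta\subset\R^{d_1}$ and $\D\subset\R^{d_2}$ are compact and satisfy the cone condition, and $\hh=W^{s,2}(\Theta\times\D)$ for an order $s>(d_1+2d_2)/2$.

\begin{assumption}\label{asm:loss}
The loss $\loss$ belongs to $C^\infty(\Theta\times\D\times\D)$.
\end{assumption}

The derivatives of $\loss$ are then uniformly continuous. Hence $y\mapsto\loss(\cdot,y|\cdot)$ is continuous from $\D$ to $\hh$, and $M=\sup_y\nor{\loss(\cdot,y|\cdot)}_\hh$ is finite.

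\begin{assumption}\label{asm:mean}
There is a kernel $k$ on $\D$, with RKHS $\F$, for which the function $g^*(x)=\int\loss(\cdot,y|\cdot)\,d\pi(y|x)$ belongs to $\hh\otimes\F$.
\end{assumption}

Each $g^*(x)$ is an average of smooth functions, so defining $\hh$ as a closure of smooth functions does not strengthen this assumption. Below, $h$ denotes the kernel of $W^{d_2,2}(\D)$, which depends only on the set $\D$.

\begin{theorem}[Learning Rates]\label{thm:rates}
Let Assumptions~\ref{asm:loss} and~\ref{asm:mean} hold, with any kernel $k$ as in the latter. Let $N\ge1$ and $\lambda=N^{-1/2}$, and let $\hat\tau$ be either
\begin{itemize}
\item[(a)] the estimator $\tau_N$ with kernel $k$, or
\item[(b)] the estimator $\tilde\tau_N$ with the product kernel $\tilde k=hk$, which also satisfies Assumption~\ref{asm:mean}.
\end{itemize}
Then for every $\delta\in(0,1]$, with probability at least $1-\delta$,
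\begin{equation}\label{eq:rate}
\E(\hat\tau)-\inf_{\tau:\D\to\Theta}\E(\tau)\ \le\ c\,\log^{3/4}(4/\delta)\,N^{-1/4}.
\end{equation}
For a given loss, domains and order $s$, the constant $c$ depends only on $\kappa$ and $\nor{g^*}$. In case (a) one can take $c=4c_0(\nor{g^*}+2\kappa M)\sqrt{1+2\kappa^2}$, where $c_0$ is the constant in \eqref{eq:sobolev} for $\hh$.
\end{theorem}

For $\delta\le1/2$, the right side of \eqref{eq:rate} is at most $3c\log(1/\delta)N^{-1/4}$, which is the bound of \cite{wdc}.

\begin{remark}[Connection with the original statement]\label{rem:original}
Four points in \cite{wdc} need care. Appendix~\ref{app:examples} gives a counterexample to the literal reading of each.
\begin{itemize}
\item[$i)$] The original proof identifies \eqref{eq:target} with \eqref{eq:past}. The rate holds for \eqref{eq:target} with every kernel satisfying Assumption~\ref{asm:mean}. For \eqref{eq:past} it fails with some of these kernels, and part (b) supplies one for which it holds.
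\item[$ii)$] The factor $\log(1/\delta)$ cannot be kept as $\delta\to1$.
\item[$iii)$] The weights are printed with $\K+\lambda I$. The regression problem in the original proof gives $\K+N\lambda I$, as in \eqref{eq:weights} and in \cite{consistent,general}.
\item[$iv)$] The constant depends on the loss, and not on $\kappa$ and $\nor{g^*}$ alone.
\end{itemize}
\end{remark}

\section{Theoretical Analysis}

The only probabilistic tool is Hoeffding's inequality in a Hilbert space. The inequality and the use of $\cosh$ to prove it are found in Pinelis \cite{pinelis}. We include a proof for completeness.

\begin{lemma}\label{lem:hoeffding}
Let $\zeta_1,\dots,\zeta_N$ be independent, centered random vectors in a Hilbert space, with $\nor{\zeta_i}\le L$. For $t>0$, we have $\nor{\frac1N\sum_i\zeta_i}\le Lt/\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Rescale so that $L=1$. For a fixed vector $w$, let $p=\frac12(1+\scal{w}{\zeta_i}/\nor w)$, with $p=\frac12$ if $w=0$. Then $p\in[0,1]$, $\EE p=\frac12$, and
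\[
\nor{w+\zeta_i}^2\le\nor w^2+2\scal{w}{\zeta_i}+1=p(\nor w+1)^2+(1-p)(\nor w-1)^2 .
\]
For $\eta>0$, the function $r\mapsto\cosh(\eta\sqrt r)$ is increasing and convex on $[0,\infty)$, since its power series has positive coefficients. Therefore
\[
\EE\cosh(\eta\nor{w+\zeta_i})\le\tfrac12\cosh(\eta\nor w+\eta)+\tfrac12\cosh(\eta\nor w-\eta)=\cosh(\eta\nor w)\cosh\eta .
\]
By independence and induction, $\EE\cosh(\eta\nor{\sum_i\zeta_i})\le(\cosh\eta)^N\le e^{N\eta^2/2}$. Apply Markov's inequality with $\eta=t/\sqrt N$, using $\cosh(t^2)\ge e^{t^2}/2$.
\end{proof}

The next result replaces the operator analysis of ridge regression.

\begin{proposition}\label{prop:ridge}
Let $\hh$ be any Hilbert space, and let $(x_i,\xi_i)_{i=1}^N$ be independent copies of a random pair $(x,\xi)\in\D\times\hh$. Suppose that $\nor\xi\le M$ and $\EE[\xi|x]=g(x)$ with $g\in\hh\otimes\F$. Let $\lambda=N^{-1/2}$ and $g_N(x)=\sum_i\alpha_i(x)\xi_i$. For $t>0$, with probability at least $1-4e^{-t^2/2}$,
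\[
\EE_x\nor{g_N(x)-g(x)}^2\le\lambda\,(1+2\kappa^2t)\,(\nor g+2\kappa Mt)^2 .
\]
\end{proposition}

\begin{proof}
Put $u=g_N-g$ and $\varepsilon_i=\xi_i-g(x_i)$, and consider the averages
\[
Z=\frac1N\sum_i\varepsilon_i\otimes k_{x_i},\qquad
A=\frac1N\sum_i\big(\EE_x[k_x\otimes k_x]-k_{x_i}\otimes k_{x_i}\big).
\]
Their summands are centered and have norm at most $2\kappa M$ and $2\kappa^2$, respectively. By Lemma~\ref{lem:hoeffding}, both $\nor Z\le2\kappa Mt\lambda$ and $\nor A\le2\kappa^2t\lambda$ hold with the stated probability. Fix such a sample and let $B=\nor g+2\kappa Mt$.

By \eqref{eq:weights}, $g_N=\sum_iw_i\otimes k_{x_i}$, where the $w_i\in\hh$ solve $\sum_j\K_{ij}w_j+N\lambda w_i=\xi_i$. After subtracting $g(x_i)$, this equation reads
\[
u(x_i)+N\lambda w_i=\varepsilon_i .
\]
Take the inner product with $u(x_i)$ and average over $i$. By \eqref{eq:reproducing}, $\sum_i\scal{w_i}{u(x_i)}=\scal{g_N}{u}=\nor u^2+\scal gu$, so
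\begin{equation}\label{eq:identity}
\frac1N\sum_i\nor{u(x_i)}^2+\lambda\nor u^2=\scal{Z-\lambda g}{u}\le\lambda B\nor u .
\end{equation}
Dropping the first term gives $\nor u\le B$. Dropping the second then gives $\frac1N\sum_i\nor{u(x_i)}^2\le\lambda B^2$. Finally, $\nor{u(x)}^2=\scal{u^*u}{k_x\otimes k_x}$, where $u^*$ is the adjoint of $u$, and $\nor{u^*u}\le\nor u^2$. Hence
\[
\EE_x\nor{u(x)}^2=\frac1N\sum_i\nor{u(x_i)}^2+\scal{u^*u}{A}\le(\lambda+\nor A)B^2\le\lambda(1+2\kappa^2t)B^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Take the labels $\xi_i=\loss(\cdot,y_i|\cdot)\in\hh$, whose conditional mean is $g^*$. The objective in \eqref{eq:target} is $R_N(\theta,x)=g_N(x)(\theta,x)$, and the conditional risk is $R(\theta,x)=\int\loss(\theta,y|x)\,d\pi(y|x)=g^*(x)(\theta,x)$. Since $\hat\tau(x)$ minimizes $R_N(\cdot,x)$, every rule $\tau$ satisfies
\begin{equation}\label{eq:plugin}
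R(\hat\tau(x),x)-R(\tau(x),x)\le2\sup_\theta|R_N(\theta,x)-R(\theta,x)|\le2c_0\nor{g_N(x)-g^*(x)} .
\end{equation}
Average over $x$, then apply Cauchy--Schwarz and Proposition~\ref{prop:ridge} with $t=\sqrt{2\log(4/\delta)}\ge1$. With probability at least $1-\delta$, for all $\tau$,
\[
\E(\hat\tau)-\E(\tau)\le2c_0(\nor{g^*}+2\kappa M)\sqrt{1+2\kappa^2}\ t^{3/2}N^{-1/4}.
\]
Since $t^{3/2}\le2\log^{3/4}(4/\delta)$, this proves \eqref{eq:rate}.
\end{proof}

This completes the proof for the estimator analyzed in \cite{wdc}. Part (b), which the original argument does not cover, uses the same proof with different labels.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
Let $\U=W^{s-d_2,2}(\Theta)$ and $\V=W^{d_2,2}(\D)$, and let $\tilde\F$ be the RKHS of $\tilde k$. Since $s-d_2>d_1/2$, inequality \eqref{eq:sobolev} holds in $\U$. The labels $\xi_i=\loss(\cdot,y_i|x_i)$ are bounded in $\U$ by Assumption~\ref{asm:loss}, and their conditional mean is $m(x)=g^*(x)(\cdot,x)$. We check that $m\in\U\otimes\tilde\F$.

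Let $(e_j)$ be an orthonormal basis of $\U$. For smooth $f$ on $\Theta\times\D$, write $f(\cdot,x)=\sum_jf_j(x)e_j$ with $f_j(x)=\scal{f(\cdot,x)}{e_j}_\U$. Differentiating under the integral and applying Parseval's identity gives
\[
\nor f_{\U\otimes\V}^2=\sum_j\nor{f_j}_\V^2=\sum_{|\beta|\le d_2}\int_\D\nor{\partial_x^\beta f(\cdot,x)}_\U^2\,dx\le\nor f_\hh^2 .
\]
By density, $\hh\subset\U\otimes\V$ with the same inequality. Thus $g^*\in\U\otimes\V\otimes\F$ defines an operator $G:\V\otimes\F\to\U$ with $\nor G\le\nor{g^*}$ and $G(h_{x'}\otimes k_x)=g^*(x)(\cdot,x')$. The map $\tilde k_x\mapsto h_x\otimes k_x$ preserves inner products, so it extends to an isometry $J:\tilde\F\to\V\otimes\F$. Hence $m=GJ\in\U\otimes\tilde\F$ and $\nor m\le\nor{g^*}$.

Proposition~\ref{prop:ridge} therefore applies with $\U,\tilde k,m$ in place of $\hh,k,g$. The objective in \eqref{eq:past} is $g_N(x)(\theta)$ and the conditional risk is $m(x)(\theta)$, so \eqref{eq:plugin} and the rest of the proof of (a) carry over. In the constant, $c_0$ becomes the Sobolev constant of $\U$, $M$ becomes $\sup_{x,y}\nor{\loss(\cdot,y|x)}_\U$, and $\kappa^2$ becomes $\kappa^2\sup_xh(x,x)$.

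Lastly, $\V$ contains the constant function $1$. The bounded operator $P:\V\otimes\F\to\F$ given by $P(a\otimes f)=\scal a1_\V f$ satisfies $PJ\tilde k_x=k_x$. So $g^*PJ\in\hh\otimes\tilde\F$ represents the function $g^*$, and $\tilde k$ satisfies Assumption~\ref{asm:mean}.
\end{proof}

\section{Conclusion and Future Work}

The $N^{-1/4}$ rate for conditional meta-learning follows from the identity in \eqref{eq:identity} and Hoeffding's inequality. The argument is short because $\lambda=N^{-1/2}$ is also the scale of the averages $Z$ and $A$, so the error stays bounded in the kernel norm. Faster rates under capacity conditions \cite{caponnetto,general} use a smaller $\lambda$, and our proof does not recover them. It would be useful to find an equally short argument in that regime, and to analyze the truncated weights that TASML uses in practice.

\appendix

\section{Counterexamples to the Literal Statement}\label{app:examples}

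The examples below justify Remark~\ref{rem:original} and are not used in the proof of Theorem~\ref{thm:rates}. Each has a single task distribution and datasets consisting of one example. Thus $x$ and $y$ are independent, $g^*$ is constant, and Assumption~\ref{asm:mean} holds whenever $\F$ contains the constant functions. The losses are polynomials, so Assumption~\ref{asm:loss} holds as well.

\paragraph{The two estimators.}
Let a dataset be a uniform label in $\{-1,1\}$, with $\D=[-1,1]$, $\Theta=[-2,2]$ and $k\equiv1$. Let $\mathrm{Alg}(\theta,x)$ be the constant predictor $\theta-x$, scored by the square loss. Then $\loss(\theta,y|x)=(\theta-x-y)^2$, and the excess risk of $\tau$ is $\EE(\tau(x)-x)^2$. With either normalization of the regularizer, the weights are equal, positive and independent of $x$. So $\tilde\tau_N$ is a constant rule, and its excess risk is at least $1$ for every $N$.

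\paragraph{The confidence level.}
In the same example, $\tau_N(x)=x+\frac1N\sum_iy_i$. For odd $N$, its excess risk is always at least $N^{-2}$. This exceeds $c\log(1/\delta)N^{-1/4}$ when $\delta<1$ is close enough to $1$.

\paragraph{The regularizer.}
Let a dataset be an input--label pair $(a,b)\in\D=[-1,1]^2$. The input equals $1/j$ with probability $p_j\propto j^{-8/7}$ for $j\ge1$, and the label is an independent uniform sign. Let the inner algorithm return the constant $\theta\in\Theta=[-1,1]$, scored by the square loss. The two estimators then coincide, and the excess risk of $\tau$ is $\EE\,\tau(x)^2\le1$. Take $k(x,x')=1+\mathbf 1[a=a'\in\{1,\frac12,\frac13,\dots\}]$, and use the weights $(\K+\lambda I)^{-1}v(x)$ with $\lambda=N^{-1/2}$ and $N\ge9$.

Let $a_i$ be the input of $x_i$, let $n_i$ be its multiplicity among $a_1,\dots,a_N$, and put $\sigma=\sum_i\alpha_i(x)$. Equal inputs receive equal weights, so the linear system is
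\[
(n_i+\lambda)\,\alpha_i(x)=\mathbf 1[a_i=a]+1-\sigma .
\]
Suppose that the input $a$ of $x$ occurs exactly once in the sample. Dividing by $n_i+\lambda$ and summing gives $(1-\sigma)\big(1+\sum_i(n_i+\lambda)^{-1}\big)=\lambda/(1+\lambda)$. Hence $\sigma<1$, all weights are positive, and the matching task has weight at least $1/(1+\lambda)$. Since $\tau_N(x)$ is the weighted mean of the validation labels, $|\tau_N(x)|\ge(1-\lambda)/(1+\lambda)\ge1/2$. The expected excess risk is therefore at least
\[
\frac14\sum_jNp_j^2(1-p_j)^{N-1}=\Omega(N^{-1/8}),
\]
because the number of indices with $\frac1{2N}\le p_j\le\frac1N$ is of order $N^{7/8}$. The printed bound with $\delta=1/N$ would instead give $O(N^{-1/4}\log N)$.

\paragraph{The constant.}
Let $\Theta=\D=[0,1]$ and $k\equiv1$, and let a dataset be a Bernoulli label with mean $1/L$. Let the inner algorithm return $\theta$, with $\loss(\theta,y|x)=L\theta y+(1-\theta)/2$. Then $g^*(x)(\theta,x')=(1+\theta)/2$, so neither $\kappa$ nor $\nor{g^*}$ depends on $L$. If $L=4N$, all the $y_i$ vanish with probability at least $3/4$. Both estimators then return $\theta=1$ and have excess risk $1/2$. Taking $\delta=1/2$ and $N$ large rules out a constant that depends only on $\kappa$ and $\nor{g^*}$.

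\end{document}
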